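# The Price of Fitting First: A Cube-Root Law for Decoupled Change Detection in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decoupled change point methods fit a parameter on each of $K$ initial blocks and then segment the data by an $\ell_0$-regularized search over this frozen list. The existing guarantee needs a penalty that grows linearly in $K$. We determine how large the penalty must be in the sparse Gaussian mean model. On a long stretch without change, the false alarm probability decays only like the reciprocal of the penalty, because two nearly tied fits can profitably share the stretch. For pairwise separated segment parameters, this forces the penalty to grow as $K^{1/3}$. We give an explicit $\gamma_\star$ of this order such that, with initializers on the true change points, the worst-case probability of misestimating their number at penalty $x\gamma_\star$ tends to $1-\exp(-x^{-3})$. Consistent tuning is possible exactly when the signal-to-noise ratio has larger order than $\gamma_\star$. Up to logarithms, the same order suffices with no initializer near a change point. Without pairwise separation the linear factor is necessary, and with it a pruning step removes even the cube root.

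**Keywords:** Decoupled strategy, dynamic programming, false alarms, extreme values, penalty calibration

# 1 Introduction

Long high-dimensional records often contain many structural breaks, and locating them by penalized loss minimization requires a lasso fit on every candidate interval. Yang, Zhang, Liu & Liu (hereafter YZLL) avoid this cost with their algorithm `DPFree`. It fits once on each block of an initial partition, and then assigns these fits, in their original order, to the observations. Each fit that is used costs a penalty $\gamma$. We ask what this decoupling costs statistically.

We work with the mean model
$$X_i=\theta_j^*+\varepsilon_i,\quad\text{for } i\in S_j:=(t^*_{j-1},t^*_j],\quad j\in[k^*+1],\tag{1}$$
where $t_0^*=0$, $t^*_{k^*+1}=n$, the $\varepsilon_i$ are independent $N(0,I_p)$, and each $\theta^*_j$ is $s$-sparse. Let $\Delta=\min_j|S_j|$ and $\kappa_j=\|\theta^*_{j+1}-\theta^*_j\|$.

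Penalty calibration is well understood when parameters are refitted. Logarithmic penalties suffice in one dimension (Yao 1988, Verzelen et al. 2023), and high-dimensional versions include Leonardi & Bühlmann (2016) and Xu et al. (2024). In model (1), all changes can be detected once $\Delta\min_j\kappa_j^2\gtrsim s\log(np)$, however many there are (Pilliat et al. 2023).

Searching with frozen parameters goes back at least to Kaul et al. (2019*a*,*b*). Cho & Owens (2024) and Qian et al. (2025) also economize on fits, but use each fit only near its training interval. The closest result to ours is Theorem 2 of YZLL. For $K$ equal blocks it assumes an initializer near each change point, and it requires
$$Ks\log(np)\lesssim\gamma\lesssim\Delta\min_j\kappa_j^2.\tag{2}$$
Thus it implicitly asks for $K$ times the usual signal. We know of no earlier result on whether any of this factor is necessary. (YZLL defer further comments on $\gamma$ to a supplement that was not available to us.)

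## 1.1 Our contribution

We consider three questions.

**(Q1)** How often does the decoupled objective split a segment that contains no change?

**(Q2)** What is the correct dependence on $K$ in (2)?

**(Q3)** Can this dependence be removed without further fits?

Theorem 1 answers (Q1) with an asymptotic formula that decays like $1/\gamma$ until $\gamma$ reaches $\sqrt{sK}$. Theorems 2 and 3 answer (Q2) for pairwise separated parameters. The factor is $K^{1/3}$, and we obtain the limiting worst-case error probability with its constant. If a parameter may return close to an earlier value, Proposition 1 shows that the signal demanded by (2) is necessary. Proposition 2 answers (Q3) positively in the separated case.

## 1.2 Organization and notations

Section 2 describes the objective and reduces it to one problem per segment. Section 3 states the results, and Section 4 concludes. All proofs follow in the supplementary material.

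**Notation.** We write $[x]=\{1,\dots,x\}$ and $\ell=\log(np)$, and $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ may change between lines and depend only on $C_\lambda$ below. The constant $C_0$ is fixed and sufficiently large in terms of $C_\lambda$.

# 2 The decoupled objective

## 2.1 Initializers and initial parameters

We use equally spaced initializers, the default of YZLL. Let $n=Km$ and $B_a=((a-1)m,am]$ for $a\in[K]$. The initial parameters are
$$\tilde\theta_a=\arg\min_\theta\Big\{\sum_{i\in B_a}\|X_i-\theta\|^2+\lambda\sqrt m\,\|\theta\|_1\Big\},\qquad 16\sqrt\ell\le\lambda\le C_\lambda\sqrt\ell.$$
So $\tilde\theta_a$ is the block average, soft-thresholded at $\lambda/(2\sqrt m)$. A block is *pure* if it lies inside one segment, and *straddling* otherwise. A configuration is *aligned* if all blocks are pure.

**Assumption 1.**

***a.*** *Each $\theta_j^*$ has exactly $s\ge2$ nonzero entries, all larger than $2\lambda\sqrt{s/m}$ in absolute value.*

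***b.*** *Each segment contains a whole block.*

***c.*** *For some $\kappa$ with $m\kappa^2\ge C_0s\ell$ and every $j$, the average of $\mathbb EX_i$ over any block disjoint from $S_j$ is at distance at least $\kappa$ from $\theta_j^*$.*

Part **b** holds whenever $\Delta\ge2m$, so no initializer has to be near a change point. For aligned configurations, part **c** says that the parameters are pairwise $\kappa$-separated. It holds for arbitrary locations if, for example, the parameters have disjoint supports and norms at least $\kappa$.

## 2.2 $\ell_0$-regularized objective and critical penalties

A *labeling* is a nondecreasing map $\varphi:[n]\to[K]$. Its *pieces* are its maximal intervals of constancy, and its *cuts* are the boundaries between them. Objective (10) of YZLL is
$$\sum_{i=1}^n\|X_i-\tilde\theta_{\varphi(i)}\|^2+\gamma\cdot\#\{\text{pieces of }\varphi\}.\tag{3}$$
The estimators $\hat t_1<\dots<\hat t_{\hat k}$ are the cuts of any minimizer. The refinement step of `DPFree` leaves $\hat k$ unchanged, so our statements about $\hat k$ apply to the whole algorithm.

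Let $\mathcal G_j=\{a:\|\tilde\theta_a-\theta_j^*\|\le\kappa/4\}$. For an interval $J$, let $V_j(J,r)$ be the minimum of $\sum_{i\in J}(\|X_i-\tilde\theta_{\varphi(i)}\|^2-\|\varepsilon_i\|^2)$ over nondecreasing $\varphi:J\to\mathcal G_j$ with at most $r$ pieces. The *critical penalty* of segment $j$ is
$$\Gamma_j=\max_{r\ge2}\frac{V_j(S_j,1)-V_j(S_j,r)}{r-1}.$$
Let $\mathcal E$ be the event that $\|\sum_{i\in I}\varepsilon_i\|_\infty\le\sqrt{8\ell|I|}$ for every interval $I$. A union bound gives $\mathbb P(\mathcal E^c)\le(np)^{-2}$.

**Lemma 1.** *Suppose Assumption 1 holds and $C_0s\ell\le\gamma\le\Delta\kappa^2/C_0$. On $\mathcal E$, every minimizer $\varphi$ of (3) has the following properties.*

*(i) The sets $A_j=\varphi^{-1}(\mathcal G_j)$ are consecutive nonempty intervals partitioning $[n]$. The boundary between $A_j$ and $A_{j+1}$ is within $Cs\ell/\kappa_j^2$ of $t_j^*$.*

*(ii) The interval $A_j$ is a single piece if $\Gamma_j<\gamma-Cs\ell$, and has several pieces if $\Gamma_j>\gamma+Cs\ell$.*

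Hence no change point is missed, and the only possible error is the splitting of a true segment.

# 3 Theoretical results

## 3.1 Results without change points

**Theorem 1.** *Let $k^*=0$ and let Assumption 1**a** hold. Suppose $s,\gamma\to\infty$, $\log(s\ell)=o(\log\gamma)$ and $\gamma^2=O(sK)$. Then*
$$\mathbb P(\hat k\ge1)=(1+o(1))\,\frac{4\sqrt{2s\log K}}{\lambda\gamma}\,\exp\Big(-\frac{\gamma^2}{4sK}\Big).$$

Although the noise is Gaussian, doubling a penalty $\gamma\ll\sqrt{sK}$ only halves the false alarm probability.

To see why, consider the two most accurate fits. Their cumulative loss difference is close to a random walk whose drift is the gap between their risks. If the gap is of order $s/\gamma$, the walk can rise by $\gamma$ before the drift takes over, and using both fits pays. The gap has a positive density at zero, which gives the factor $1/\gamma$. The effect does not come from in-sample overfitting: the proof shows that the training blocks of the two fits contribute negligibly.

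## 3.2 Results for multiple change points

**Theorem 2.** *Suppose Assumption 1 holds and $C_0s\ell\le\gamma\le\Delta\kappa^2/C_0$. With probability at least*
$$1-3(np)^{-2}-C\,\frac{Ks^{3/2}\ell^4}{\gamma^3},$$
*we have $\hat k=k^*$ and $|\hat t_j-t^*_j|\le Cs\ell/\kappa_j^2$ for all $j$. The last term can be dropped if $\gamma^2\ge Cs\ell^2K$.*

This gives the preliminary localization rate of YZLL with $K^{1/3}$ in place of $K$, up to logarithms, and without their proximity condition. The next theorem shows that the cube root is necessary even with ideal initializers. Define
$$\gamma_0=\frac8\lambda\sqrt{\frac{s\log K}3},\qquad \gamma_\star=\Big(\frac{4sK\gamma_0}{e}\Big)^{1/3}=\sqrt s\,\Big(\frac{32\,K\sqrt{\log K}}{\sqrt3\,e\,\lambda}\Big)^{1/3}.$$

**Theorem 3.** *Suppose $s\to\infty$, $\log(s\ell)=o(\log K)$ and $\gamma/\gamma_\star\to x\in(0,\infty)$. Consider the aligned configurations that satisfy Assumption 1 and $\Delta\kappa^2\ge C_0\gamma$, and write $N_j=|S_j|/m$.*

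*(i) Uniformly over these configurations,*
$$\mathbb P(\hat k=k^*)=e^{-\Lambda}+o(1),\qquad \Lambda=\frac{\gamma_0}\gamma\sum_{j=1}^{k^*+1}\exp\Big(-\frac{\gamma^2}{4sN_j}\Big).$$

*(ii) The supremum of $\mathbb P(\hat k\ne k^*)$ over them tends to $1-\exp(-x^{-3})$. It is attained asymptotically by segments of $\gamma^2/(4s)$ blocks.*

The exponent has a simple origin. A segment can be split only if it has about $\gamma^2/s$ blocks or more. There are at most about $sK/\gamma^2$ such segments, and each is split with probability of order $\gamma_0/\gamma$. The hardest signal has $K^{1/3+o(1)}$ change points, spaced $K^{2/3+o(1)}$ blocks apart. Larger jumps do not reduce this error.

Call a deterministic penalty sequence *uniformly consistent* if $\mathbb P(\hat k=k^*,\ \max_j|\hat t_j-t^*_j|\le m/4)\to1$ uniformly over the aligned configurations satisfying Assumption 1 with a given $\kappa$. The smallest spacing in this class is $m$, so its signal-to-noise ratio is $m\kappa^2$.

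**Corollary 1.** *Suppose $s\to\infty$, $\log(s\ell)=o(\log K)$ and $m\kappa^2\ge C_0s\ell$. A uniformly consistent penalty exists if and only if $m\kappa^2/\gamma_\star\to\infty$.*

## 3.3 Returning parameters and pruning

YZLL assume separation only between adjacent segments. Under that weaker hypothesis, their signal requirement cannot be improved.

**Proposition 1.** *Let $K$ be odd, $p>s$, $\gamma\ge C_0s\ell$ and $C_0s\ell\le m\kappa^2\le cKs\ell$ for a small constant $c$. There is an aligned configuration with two change points, $\Delta=m$, $(s+1)$-sparse parameters and both jumps at least $\kappa$, for which the following holds on $\mathcal E$. No minimizer of (3) has $\hat k=2$ and $\max_j|\hat t_j-t^*_j|\le m/4$.*

Here a long segment is served better by a fit from later in the list. Because the list is ordered, that fit can be used only by skipping the short segment in between.

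Under Assumption 1 there is a simple remedy.

**Proposition 2.** *There is a constant $M$, depending only on $C_\lambda$, with the following property. Under the conditions of Lemma 1, delete every cut whose two adjacent labels $a,b$ satisfy $m\|\tilde\theta_a-\tilde\theta_b\|^2\le4Ms\ell$. On $\mathcal E$, exactly $k^*$ cuts remain, and the $j$-th is within $Cs\ell/\kappa_j^2$ of $t_j^*$.*

With $\gamma=C_0s\ell$ and $m\asymp\Delta$, the pruned estimator needs only $\Delta\kappa^2\gtrsim s\log(np)$. It fails with probability at most $(np)^{-2}$, whatever the value of $K$.

# 4 Conclusions

The decoupled $\ell_0$ objective has a statistical price that grows with the number of initializers. The factor is $K^{1/3}$ for separated parameters and $K$ when parameters may return. In the separated case, pruning removes it.

Our proofs cover the Gaussian mean model, and Theorem 3 requires $s\log(np)=K^{o(1)}$. It concerns long records and does not conflict with the simulations of YZLL, which use at most ten initializers. Whether the same law holds in regression or under temporal dependence remains open.

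# Supplementary material

## A Proofs of Lemma 1 and Proposition 2

Work on $\mathcal E$. A block meets at most two segments. Since $\lambda/2\ge\sqrt{8\ell}$, each fit is supported within the support of its block's mean and differs from that mean by at most $\lambda/\sqrt m$ per coordinate. It is therefore within $\lambda\sqrt{2s/m}\le\kappa/12$ of that mean.

Consequently $\mathcal G_j$ consists of the pure blocks of $S_j$ and possibly the straddling blocks that meet $S_j$. As $\kappa_j\ge\kappa$, the $\mathcal G_j$ are disjoint intervals of indices, increasing in $j$.

Put $z^2=24s\ell$, so that $\gamma/z^2$ is large. For an interval $I\subset S_j$ and a label $a$, call $\|\tilde\theta_a-\theta^*_j\|$ the *error*, and let $x=|I|^{1/2}\|\tilde\theta_a-\theta^*_j\|$. The vector $\tilde\theta_a-\theta_j^*$ is $3s$-sparse. So the excess loss $D=\sum_{i\in I}(\|X_i-\tilde\theta_a\|^2-\|\varepsilon_i\|^2)$ obeys
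$$|D-x^2|\le2xz,\qquad\text{and hence}\qquad \tfrac12x^2-2z^2\le D\le\tfrac32x^2+2z^2.\tag{4}$$

**Proof of Lemma 1.** *Step 1: wrong labels occur only near change points.* Let $U(i)=\max\mathcal G_j$ for $i\in S_j$. On $S_j$, a label above $U$ has error at least $\kappa/4$, and at least three times the error of $U$. Indeed, if $U$ is pure its error is at most $\kappa/12$. If $U$ is straddling, every larger label has error at least $11\kappa/12$.

Let $E$ be a maximal interval on which $\varphi>U$. It starts at a cut or at $1$, and it ends at the end of a segment. Suppose it meets $q$ segments and has $r$ interior cuts. Replacing $\varphi$ by $U$ on $E$ preserves monotonicity and adds at most $q-r$ cuts. By (4) and optimality,
$$|E|\kappa^2/48\le2z^2(r+2q)+(q-r)\gamma\le2q\gamma.$$
Since $|E|\ge(q-1)\Delta$, we get $q=1$ and $|E|\le w:=96\gamma/\kappa^2\le\Delta/10$. Labels below $\min\mathcal G_j$ are treated symmetrically. So $A_j$ contains $S_j$ except for at most $w$ points at each end.

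*Step 2: every label lies in some $\mathcal G_j$.* A piece with any other label lies between some $A_j$ and $A_{j+1}$, within $w$ of $t_j^*$. Give its part in $S_j$ the preceding label and its part in $S_{j+1}$ the following label. This saves a cut.

On each part, the value $x$ in (4) decreases to some $x_0\le\sqrt w\,\kappa/4=\sqrt{6\gamma}$. The loss on that part rises by at most
$$x_0^2+2x_0z-(x^2-2xz)\le4x_0z+z^2<\gamma/2.$$
This contradicts optimality.

*Step 3: localization.* Suppose $A_j$ ends at $t>t_j^*$, with $r$ cuts strictly between $t_j^*$ and $t$. Give $(t_j^*,t]$ the first label of $A_{j+1}$. The error there falls from at least $3\kappa_j/4$ to at most $\kappa_j/4$, and at least $r$ cuts disappear. By (4),
$$\tfrac3{16}(t-t_j^*)\kappa_j^2\le2z^2(r+2)-r\gamma\le4z^2.$$
The case $t<t_j^*$ is symmetric. This proves (i).

*Step 4: critical penalties.* A labeling of either $A_j$ or $S_j$ gives one of the other, by restricting to the intersection and extending the end labels. On the part of the symmetric difference near $t_j^*$, labels in $\mathcal G_j$ have error at most $5\kappa_j/4$, and similarly near $t^*_{j-1}$. By Step 3 and (4), each piece contributes at most $Cz^2$ there in absolute value. Hence
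$$|V_j(A_j,r)-V_j(S_j,r)|\le Crz^2.$$

Any nondecreasing map $A_j\to\mathcal G_j$ can be substituted into $\varphi$. If $A_j$ has $r\ge2$ pieces, then $V_j(A_j,1)-V_j(A_j,r)\ge(r-1)\gamma$, so $\Gamma_j\ge\gamma-Cz^2$. If it has one piece, then $V_j(A_j,1)-V_j(A_j,r)\le(r-1)\gamma$ for all $r$, so $\Gamma_j\le\gamma+Cz^2$. ∎

For a fixed segment $j$, define the *risk* of label $a$ as $R_a=m\|\tilde\theta_a-\theta^*_j\|^2$. Pure blocks of $S_j$ have $R_a\le s\lambda^2$ on $\mathcal E$.

**Proof of Proposition 2.** We show that every label used on $A_j$ has risk at most $Ms\ell$. Take $M\ge C_\lambda^2$. Then a piece violating this bound has a straddling label and lies at an end of $A_j$.

Suppose it has at least $m/4$ points in $S_j$. Replacing its label by the adjacent pure label of $S_j$ keeps monotonicity and adds no cut. For large $M$ this lowers the loss, by (4) and Step 4, which is impossible.

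So each violating piece has fewer than $m/4$ points in $S_j$. Since $|A_j\cap S_j|\ge0.8m$, it has a neighbor in $A_j$ of risk at most $Ms\ell$. Merging it into that neighbor costs at most $Ms\ell+Cz^2<\gamma$, which is again impossible.

Thus all cuts inside the $A_j$ are deleted. At a boundary between two of them, $m\|\tilde\theta_a-\tilde\theta_b\|^2\ge m\kappa^2/4>4Ms\ell$, so that cut remains. ∎

## B Proof of Theorem 2

Fix a segment and identify vectors on the support of $\theta_j^*$ with $\mathbb R^s$. On this support let
$$\xi_a=m^{-1/2}\sum_{i\in B_a}\varepsilon_i,\qquad \eta=\tfrac\lambda2\operatorname{sign}(\theta^*_j),\qquad\beta=\|\eta\|=\tfrac12\lambda\sqrt s.$$
By Assumption 1**a**, on $\mathcal E$ each pure block satisfies
$$\tilde\theta_a=\theta_j^*+(\xi_a-\eta)/\sqrt m,\qquad R_a=\|\xi_a-\eta\|^2.\tag{5}$$
Put $Z_a=\langle\xi_a,\eta\rangle/\beta$ and $z_0=\sqrt{8\ell}$.

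We intersect $\mathcal E$ with two more events. The first is that $|Z_a|\le z_0$ for all pure blocks. The second is that for all $a\ne b$ and all intervals $I$,
$$\Big|\Big\langle\tilde\theta_a-\tilde\theta_b,\sum_{i\in I\setminus(B_a\cup B_b)}\varepsilon_i\Big\rangle\Big|\le\|\tilde\theta_a-\tilde\theta_b\|\sqrt{12\ell|I|}.\tag{6}$$
The two vectors in (6) are independent. By union bounds, each event fails with probability at most $(np)^{-2}$.

*Step 1: a split needs a long segment and a near tie.* If $\hat k\ne k^*$, Lemma 1 gives $\Gamma_j\ge\gamma/2$ for some $j$. Let $o$ have the least risk among the blocks meeting $S_j$, so that $R_o\le s\lambda^2$ and $o\in\mathcal G_j$.

Some labeling with at most $r$ pieces beats the constant label $o$ by at least $(r-1)\gamma/2\ge r\gamma/4$. So on one piece $I$, a label $a\ne o$ beats $o$ by at least $\gamma/4$.

If $R_a>4s\lambda^2$, then (4) bounds this gain by $4z^2$, which is too small. Thus $R_a\le4s\lambda^2$ and $\|\tilde\theta_a-\tilde\theta_o\|\le3\lambda\sqrt{s/m}$. Put $d=|I|/m$. Using (6), and $\mathcal E$ on the blocks $B_a$ and $B_o$, we obtain
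$$\gamma/4\le C\ell\sqrt{sd}-d(R_a-R_o)+Cs\ell.$$
Therefore
$$|S_j|/m\ge c\gamma^2/(s\ell^2)\qquad\text{and}\qquad R_a-R_o\le\delta:=Cs\ell^2/\gamma.\tag{7}$$

*Step 2: ties between pure blocks.* We use the winner-gap argument behind the isolation lemma (Mulmuley et al. 1987, Beier & Vöcking 2006), applied to the risks defined by (5).

Fix a pure block $b$ and condition on all coordinates of the $\xi$'s except $Z_b$. Since $\beta\ge4z_0$, the risk $R_b$ decreases in $Z_b\in[-2z_0,2z_0]$ at rate at least $\beta$. The values $Z_b\in[-z_0,z_0]$ at which $b$ is the best pure block by a margin at most $\delta$ thus form an interval of length at most $\delta/\beta$. On the next interval to the right, of length $1/z_0$, block $b$ is strictly best.

If $\delta/\beta\le1/z_0$, the normal density varies by a factor at most $e^4$ over these two intervals. The first interval then has probability at most $e^4\delta z_0/\beta$ times the conditional probability that $b$ is strictly best. Summing over $b$ bounds the probability of a pure near tie by $e^4\delta z_0/\beta\le C\delta/\sqrt s$. If $\delta/\beta>1/z_0$, this bound is trivial.

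*Step 3: ties involving a straddling block.* Otherwise some straddling $b\in\{a,o\}$ has $R_b\le4s\lambda^2$, and $R_b$ is within $\delta$ of the least risk of the other blocks meeting $S_j$.

By Assumption 1**a**, $\tilde\theta_b$ then has the signs of $\theta_j^*$ on the support of $\theta_j^*$. So $R_b$ coincides with a noncentral $\chi^2_s$ variable plus an independent term from the other coordinates. This sum is independent of the other blocks. Its density is at most $C/\sqrt s$, because a noncentral $\chi^2_s$ law is a mixture of central $\chi^2_{s+2i}$ laws and $s\ge2$. There are at most two choices of $b$, so this case also has probability at most $C\delta/\sqrt s$.

At most $CKs\ell^2/\gamma^2$ segments satisfy the first condition in (7), and none does if $\gamma^2\ge Cs\ell^2K$. A union bound over these segments and Lemma 1(i) finish the proof. ∎

## C The tail of the critical penalty

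Consider a segment made of $N$ whole blocks. In this section we define the fits by (5) everywhere, and let $\Gamma^\circ$ be the critical penalty of this list. It depends only on the noise in the segment. For aligned configurations it equals $\Gamma_j$ on $\mathcal E$.

**Proposition C.1.** *Suppose $s,\gamma\to\infty$, $\log(s\ell)=o(\log\gamma)$ and $u/\gamma\to1$. Put $y=sN/\gamma^2$. Uniformly over $N\le K$ with $y\ge(s\ell)^{-3}$,*
$$\mathbb P(\Gamma^\circ>u)=\frac{4\sqrt{2s\log N}}{\lambda\gamma}\Big\{e^{-1/(4y)}+o(y\wedge1)\Big\}.$$
*If $y<(s\ell)^{-3}$, then eventually $\Gamma^\circ<\gamma/2$ on $\mathcal E$.*

We first give three lemmas for the case $y\ge(s\ell)^{-3}$, in which $N\ge\gamma^{2-o(1)}$. Let $F$ be the distribution function of $R_a$ and let $h=F'/F$. Set
$$r_x=\beta^2+s-2\beta x\sqrt{2\log N},\qquad h_N=\frac{\sqrt{2\log N}}{2\beta}.$$
Since $\beta^2\ge64s\log N$, we have $h_N\to0$. Also $r_x/\beta^2\to1$ for fixed $x$.

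**Lemma C.1.** *For fixed $x>0$, $F(r_x)=N^{-x^2+o(1)}$ and $h(r_x)=(x+o(1))h_N$. The function $h$ is nonincreasing.*

*Proof.* We have $R_a-\beta^2-s=-2\beta Z_a+(\|\xi_a\|^2-s)$. By Bernstein's inequality, the last term exceeds $\epsilon\beta\sqrt{\log N}$ in absolute value with probability at most
$$2\exp\{-c\min(\epsilon^2\lambda^2\log N,\ \epsilon\beta\sqrt{\log N})\}.$$
For fixed $\epsilon$ this is smaller than every power of $1/N$. The normal tail now gives the first claim.

The set $\{(\xi,r):\|\xi-\eta\|^2\le r\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa 1973). So $\log F$ is concave and $h$ is nonincreasing. Its value at $r_x$ lies between the secant slopes of $\log F$ towards $r_{x\pm\epsilon}$, which are $(x\pm\epsilon/2+o(1))h_N$. Let $\epsilon\to0$. ∎

**Lemma C.2.** *Conditionally on $R_a=r$ and $R_b=r'$, we have $\|\xi_a-\xi_b\|^2/(2s)\to1$ in $L^4$, uniformly over $r,r'\in[r_4,r_{1/2}]$ with $|r-r'|\le1$.*

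*Proof.* Given $R_a=r$, the vector $\xi_a-\eta$ lies on the sphere of radius $\sqrt r$, with density proportional to $\exp(-\langle\cdot,\eta\rangle)$. Let $v=\sqrt r+\langle\xi_a-\eta,\eta\rangle/\beta$. Its density on $[0,2\sqrt r]$ is proportional to
$$e^{-\beta v}\,v^{(s-3)/2}\,(2\sqrt r-v)^{(s-3)/2}.$$
The last factor is decreasing, and its logarithmic derivative on $[0,\sqrt r]$ is $O(s/\beta)=o(\beta)$.

Hence $v$ is stochastically smaller than a gamma variable of shape $(s-1)/2$ and rate $\beta$. It is stochastically larger than one of the same shape and rate $(1+o(1))\beta$, conditioned to lie in $[0,\sqrt r]$. So $2\beta v/s\to1$ in every $L^q$.

The component of $\xi_a$ orthogonal to $\eta$ has squared length $v(2\sqrt r-v)\sim s$ and a uniform direction. The same holds independently for $\xi_b$, so the cosine between these components tends to zero. The component of $\xi_a-\xi_b$ along $\eta$ is $O(s/\beta)=o(\sqrt s)$. These estimates hold in every $L^q$, which proves the lemma. ∎

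For a function $Y$ on $[0,N]$ with $Y(0)=0$, define $H(Y)=\max_tY(t)-\max\{0,Y(N)\}$.

**Lemma C.3.** *Let $Y$ be a Brownian motion with variance $\sigma^2$ and drift $\pm g$, where $g\ge0$. Then $\pi(g,\sigma)=\mathbb P\{H(Y)>u\}$ does not depend on the sign and increases with $\sigma$. Moreover,*
$$\pi(g,\sigma)\le e^{-2ug/\sigma^2},\qquad\int_0^\infty\pi(g,\sigma)\,dg=\frac{\sigma^2}{2u}\exp\Big(-\frac{2u^2}{\sigma^2N}\Big).$$

*Proof.* Given $Y(N)=v$, the maximum of $Y$ exceeds a level $q\ge\max(0,v)$ with probability $\exp\{-2q(q-v)/(\sigma^2N)\}$ (Doob 1949). With $Z$ standard normal, this gives
$$\pi(g,\sigma)=\exp\Big(-\frac{2u^2}{\sigma^2N}\Big)\,\mathbb E\exp\Big(-\frac{2u}{\sigma\sqrt N}\Big|Z+\frac{g\sqrt N}\sigma\Big|\Big).$$
Monotonicity follows because $|Z+t|$ is stochastically increasing in $t\ge0$. Removing the absolute value gives the inequality. Integrating over $g\in\mathbb R$ and halving gives the identity. ∎

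**Proof of Proposition C.1.** Measure time in blocks, and let $W(t)=m^{-1/2}\sum_{i\le tm}\varepsilon_i$ on the support, counting from the start of the segment. Replacing label $b$ by $a$ on $(t,t+d]$ changes the loss by
$$2\langle\xi_b-\xi_a,W(t+d)-W(t)\rangle-d(R_b-R_a)\le32s\ell\sqrt d-d(R_b-R_a),\tag{8}$$
where the inequality holds on $\mathcal E$. Replacing every label by the one of least risk gives $\Gamma^\circ\le64s\ell\sqrt N$. This proves the last claim of the proposition.

From now on $y\ge(s\ell)^{-3}$. The prefactor in the proposition, multiplied by $y\wedge1$, is $\gamma^{-1+o(1)}$. We may therefore discard events of probability $O(\gamma^{-4/3})$, including $\mathcal E^c$.

Let $R_{(1)}<R_{(2)}<\cdots$ be the ordered risks, and let $g=R_{(2)}-R_{(1)}$. By Lemma C.1 and a binomial bound, we may assume
$$R_{(2)}\in\mathcal R:=\{r\ge r_3:F(r)\le\ell^2/N\}\subset[r_3,r_{1/2}].$$
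Also $h\le5h_N$ on $[r_3-1,\infty)$.

*Step 1: only two fits matter.* Let $a<b$ be the two blocks of least risk, and put
$$Y(t)=2\langle\xi_a-\xi_b,W(t)\rangle-t(R_a-R_b),\qquad t\in\{0,1/m,\dots,N\}.$$
Then $H(Y)$ is the largest gain from using $a$ and then $b$, relative to the better of the two alone.

Let $\delta=\gamma^{-2/3}$. Given $R_{(3)}=r\ge r_3$, the two smaller risks are independent draws from $F$ conditioned on $(0,r)$. Both lie within $2\delta$ of $r$ with probability at most $(10\delta h_N)^2$. So we may assume $R_{(3)}-R_{(1)}\ge2\delta$.

By (8), replacing a label by one whose risk is smaller by at least $\delta$ costs at most $\zeta=(16s\ell)^2/\delta=o(\gamma)$ per piece. If $g\ge\delta$, both $\Gamma^\circ$ and $H(Y)$ therefore lie in $[0,2\zeta]$.

If $g<\delta$, every other label is worse than both $a$ and $b$ by at least $\delta$. Send all labels below $b$ to $a$ and the rest to $b$. This preserves monotonicity and shows that $r$ pieces gain at most $H(Y)+r\zeta$. No other single label beats the better of $a,b$ by more than $\zeta$, so $\Gamma^\circ\ge H(Y)-\zeta$. In both cases,
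$$|\Gamma^\circ-H(Y)|\le2\zeta.$$
Moreover, (8) shows that $H(Y)\ge\gamma/2$ forces $g\le1$.

*Step 2: separating the fits from the noise.* Condition on $(a,b,\xi_a,\xi_b)$ and write $r=R_{(2)}$. The other noise blocks are independent, each conditioned to have risk above $r$.

Replace each of them, independently with probability $F(r)$, by a fresh block conditioned to have risk at most $r$. Replace blocks $a$ and $b$ by fresh unconditioned blocks. The new array is standard Gaussian and independent of $(a,b,\xi_a,\xi_b)$.

Outside an event of probability $O((np)^{-2})$, at most $3\ell^2$ blocks were replaced and the new array also satisfies $\mathcal E$. Recomputing $Y$ with the new array and the old $\xi_a,\xi_b$ then changes it by $O(s\ell^3)$ uniformly. Filling in Brownian bridges between observation times changes its maximum by $O(s\ell)$, with the same exceptional probability.

We obtain a process $Y'$ with $|H(Y)-H(Y')|=o(\gamma)$. Conditionally, it is a Brownian motion with drift $\pm g$ and variance $\sigma^2=4\|\xi_a-\xi_b\|^2$. It remains to evaluate, for every $u\sim\gamma$,
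$$\mathbb E\big[\pi(g,\sigma)\,;\ g\le1,\ R_{(2)}\in\mathcal R\big].\tag{9}$$

*Step 3: integrating over the gap.* Given $R_{(2)}=r\in\mathcal R$, the density of $g$ on $[0,1]$ is $h(r-g)F(r-g)/F(r)$. It is at most $5h_N$. For each $\epsilon>0$, $R_{(2)}\in[r_{1+\epsilon},r_{1-\epsilon}]$ with probability tending to one. By Lemma C.1, the density divided by $h_N$ therefore tends to $1$ in probability, uniformly in $g\in[0,1]$.

Write $\sigma^2=8s\nu$. By Lemma C.2 there is $\epsilon_n\to0$ such that $\mathbb P(|\nu-1|>t\mid R_{(2)},g)\le\epsilon_n/t^4$ on the range of (9). Let $T$ have tail $\min(1,\epsilon_n/t^4)$, so that $\mathbb ET^2\to0$. Since $\pi$ increases with $\sigma$, replacing $\nu$ by the independent variables $(1\pm T)_+$ bounds (9) from above and below.

For fixed $\nu$, Lemma C.3 gives
$$\int_0^\infty\pi\,dg=(1+o(1))\frac{4s}\gamma\,\omega\Big(\frac{\nu\gamma^2}{u^2}\Big),\qquad\omega(\nu)=\nu e^{-1/(4y\nu)}.$$
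In the lower bound $\nu\le1$, and the part $g>1$ of the integral is at most $e^{-c\gamma/s}$, which is negligible. Differentiating $\omega$ shows that
$$|\omega(\nu)-\omega(1)|\le C(y\wedge1)(1+\nu)|\nu-1|,\qquad\omega(1)\le4(y\wedge1).$$
Hence (9) equals $(4sh_N/\gamma)\{e^{-1/(4y)}+o(y\wedge1)\}$. Finally, $4sh_N=4\sqrt{2s\log N}/\lambda$. ∎

## D Proofs of the remaining results

**Proof of Theorem 1.** On $\mathcal E$, we have $\hat k\ge1$ if $\Gamma^\circ>\gamma$ and $\hat k=0$ if $\Gamma^\circ\le\gamma-1$. Apply Proposition C.1 with $N=K$, noting that $y$ is bounded below. ∎

**Proof of Theorem 3.** Here $\gamma=K^{1/3+o(1)}$. The variables $\Gamma^\circ_j$ are independent. By Lemma 1, $\mathbb P(\hat k=k^*)$ lies, up to $o(1)$, between two products $\prod_j(1-p_j)$ with $p_j=\mathbb P(\Gamma_j^\circ>u)$ and $u=\gamma\pm2Cs\ell$.

Put $y_j=sN_j/\gamma^2$. We claim that, uniformly in $j$,
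$$p_j=\frac{\gamma_0}\gamma\big\{e^{-1/(4y_j)}+o(y_j)\big\}+O((np)^{-2}).$$
There are three cases, each covered by Proposition C.1.

- If $(s\ell)^{-3}\le y_j\le s\ell$, then $\log N_j\sim\frac23\log K$, which gives the constant $\gamma_0$.
- If $y_j>s\ell$, both $p_j$ and the main term are $O(\gamma_0/\gamma)=o(y_j\gamma_0/\gamma)$.
- If $y_j<(s\ell)^{-3}$, then $p_j\le(np)^{-2}$ and $e^{-1/(4y_j)}=o(y_j)$.

Now
$$\frac{\gamma_0}\gamma\sum_jy_j=\frac{sK\gamma_0}{\gamma^3}=\frac e4\Big(\frac{\gamma_\star}\gamma\Big)^3$$
is bounded. Hence $\sum_jp_j=\Lambda+o(1)$. Since also $\max_jp_j\to0$, part (i) follows.

For (ii), we have $e^{-1/(4y)}\le4y/e$, with equality at $y=1/4$. So $\Lambda\le(\gamma_\star/\gamma)^3$. Take segments of $\lfloor\gamma^2/(4s)\rfloor$ blocks, the last one absorbing the remainder, with any pairwise separated parameters satisfying Assumption 1**a**. Then $\Delta\kappa^2\ge\gamma^2$ and $\Lambda\to x^{-3}$. ∎

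**Proof of Corollary 1.** Comparing (3) at two penalties shows that $\hat k$ is nonincreasing in $\gamma$.

If $m\kappa^2/\gamma_\star\to\infty$, choose $\gamma_\star\ll\gamma\ll m\kappa^2$. For every fixed $x$, Theorem 3 and monotonicity give $\limsup\mathbb P(\hat k>k^*)\le1-\exp(-x^{-3})$ uniformly. Let $x\to\infty$ and apply Lemma 1(i).

Conversely, pass to a subsequence on which $m\kappa^2/\gamma_\star$ is bounded. If $\gamma\le x\gamma_\star$ along a further subsequence, use the extremal configuration of Theorem 3 for the penalty $x\gamma_\star$. By Lemma 1(i) and monotonicity, $\mathbb P(\hat k>k^*)$ stays bounded away from zero.

Otherwise $\gamma/(m\kappa^2)\to\infty$. Use a single change of size $\kappa$ at $t_1^*=m$. Suppose a minimizer had a single cut, within $m/4$ of $m$. Its second label would be a pure block of $S_2$. On $\mathcal E$, giving the first piece this label costs at most $Cm\kappa^2<\gamma$ by (4), a contradiction. ∎

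**Proof of Proposition 1.** Let $\theta$ satisfy Assumption 1**a**. Let $v$ be a standard basis vector outside its support, and put $\tau=\lambda/2$. Take
$$\theta_1^*=\theta,\qquad\theta_2^*=\theta+\kappa v,\qquad\theta^*_3=\theta+\tau\operatorname{sign}(\theta)/\sqrt m,$$
with $S_2$ the middle block. Work on $\mathcal E$, and note that $\sqrt{8\ell}\le0.36\tau$.

In units of $\tau\sqrt{s/m}$, fits from $S_3$ have error at most $0.36$ on $S_1$ and at most $1.36$ on $S_3$. All other fits have error at least $0.64$ on $S_1$ and at least $1.64$ on $S_3$.

The hypotheses force $K$ to be large. By the first inequality in (4), any fit from $S_3$ beats any other fit by at least $c'Ks\ell$ on each of $S_1$ and $S_3$, even with $m/4$ points removed at one end. Here $c'$ does not depend on $c$. On intervals within $m/4$ of $S_2$, all excess losses are $O(m\kappa^2)$.

Suppose a minimizer has two cuts, each within $m/4$ of the truth, and labels $a_1<a_2<a_3$. For small $c$, the label $a_3$ must come from $S_3$, since otherwise replacing it by $K$ lowers the loss. Likewise $a_1$ must come from $S_3$, since otherwise the constant labeling $a_3$ is better.

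All three fits therefore vanish outside the support of $\theta$, and their loss differences involve only that support. Replacing $a_2$ by $a_3$ costs at most $Cs\ell<\gamma$ and saves a cut. This is a contradiction. ∎

# References

Beier, R. & Vöcking, B. (2006), 'Typical properties of winners and losers in discrete optimization', *SIAM Journal on Computing* **35**(4), 855–881.

Cho, H. & Owens, D. (2024), 'High-dimensional data segmentation in regression settings permitting temporal dependence and non-Gaussianity', *Electronic Journal of Statistics* **18**(1), 2620–2664.

Doob, J. L. (1949), 'Heuristic approach to the Kolmogorov–Smirnov theorems', *The Annals of Mathematical Statistics* **20**(3), 393–403.

Kaul, A., Jandhyala, V. K. & Fotopoulos, S. B. (2019*a*), 'Detection and estimation of parameters in high dimensional multiple change point regression models via $\ell_0/\ell_1$ regularization and discrete optimization', *arXiv:1906.04396*.

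Kaul, A., Jandhyala, V. K. & Fotopoulos, S. B. (2019*b*), 'An efficient two step algorithm for high dimensional change point regression models without grid search', *Journal of Machine Learning Research* **20**(111), 1–40.

Leonardi, F. & Bühlmann, P. (2016), 'Computationally efficient change point detection for high-dimensional regression', *arXiv:1601.03704*.

Mulmuley, K., Vazirani, U. V. & Vazirani, V. V. (1987), 'Matching is as easy as matrix inversion', *Combinatorica* **7**(1), 105–113.

Pilliat, E., Carpentier, A. & Verzelen, N. (2023), 'Optimal multiple change-point detection for high-dimensional data', *Electronic Journal of Statistics* **17**(1), 1240–1315.

Prékopa, A. (1973), 'On logarithmic concave measures and functions', *Acta Scientiarum Mathematicarum* **34**, 335–343.

Qian, C., Wang, G. & Zou, C. (2025), 'Reliever: Relieving the burden of costly model fits for changepoint detection', *arXiv:2307.01150*.

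Verzelen, N., Fromont, M., Lerasle, M. & Reynaud-Bouret, P. (2023), 'Optimal change-point detection and localization', *The Annals of Statistics* **51**(4), 1586–1610.

Xu, H., Wang, D., Zhao, Z. & Yu, Y. (2024), 'Change-point inference in high-dimensional regression models under temporal dependence', *The Annals of Statistics* **52**(3), 999–1026.

Yang, Z., Zhang, L., Liu, B. & Liu, Y., 'Fit first and detect later: A unified decoupled framework for change detection in high dimensions', manuscript.

Yao, Y.-C. (1988), 'Estimating the number of change-points via Schwarz' criterion', *Statistics & Probability Letters* **6**(3), 181–189.
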